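# THE PRICE OF PREDICTIVE CREDIT IN NOISY TWENTY QUESTIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An agent that maximizes the observation-deletion reward by reading single noiseless bits gives up half of the attainable information. We ask how much it gives up when it may pose any $T$ yes/no questions and the answers are noisy. The loss has three scales. Every optimal fixed design loses $(1+o(1))\sqrt{vT\log T}$ nats, where $v$ is the channel dispersion. Every optimal adaptive policy loses $O(1)$ nats if the masked predictor treats actions as interventions. If that predictor is fitted to the policy's own records, every optimal policy loses $(2+o(1))\log T$ nats. The constant 2 is the same at every noise level. A self-fitted agent must nearly confirm its answers before reacting to them, and noise forces it to pay for confirmation at each of the scales $T,T^{1/2},T^{1/4},\ldots$. The lower bound holds for all randomized adaptive policies and all finite priors.

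## 1 INTRODUCTION

With four noiseless measurements, an agent can read three unknown bits and then ask for their parity. Deleting any of the first three answers turns the fourth into a coin toss. One confirming measurement therefore earns credit for three discoveries. An agent restricted to single bits could have confirmed only two.

Elmoznino et al. (2026) introduced this reward, which credits an observation by how much its deletion harms later predictions. Anonymous (2026) showed that its maximizers acquire half of the attainable information under noiseless single-bit queries. That paper also identified a second version of the reward. A masked predictor fitted to policy records can infer a deleted answer from the actions that followed it, which lowers the credit. In both models where that paper determines the self-fitted optimum exactly, a policy without feedback is optimal and the two versions have the same maximum.

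Parities show that the factor one half depends on the available questions. We ask what cost remains when every yes/no question is available. Under noise, the agent needs many checks to confirm its discoveries, and it cannot know in advance how many. Feedback tells it when to stop checking. But acting on feedback reveals past answers to a self-fitted predictor.

We determine the resulting loss for a budget of $T$ questions.

| Policy class and masked predictor | Information lost by every reward maximizer |
|---|---|
| Fixed design, either predictor | $(1+o(1))\sqrt{vT\log T}$ |
| Adaptive, self-fitted | $(2+o(1))\log T$ |
| Adaptive, interventional | $O(1)$ |

The middle row is the main result. It shows that a self-fitted agent profits from feedback, and that no way of concealing its reactions recovers the full profit. In particular, the maxima of the two rewards differ by an unbounded amount.

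## 2 Questions, rewards and information loss

The environment $\theta$ consists of $d\ge T$ independent fair bits. A query $A_t$ is any function of $\theta$ with values in $\{\pm1\}$. Its true answer is $X_t=A_t(\theta)$, and the agent observes $Y_t=X_tZ_t$. The signs $Z_t$ are independent and equal $-1$ with a fixed probability $q\in(0,1/2)$. Logarithms are natural, and implicit constants may depend on $q$. Put

$$\rho=1-2q,\qquad L=\log\frac{1+\rho}{1-\rho},\qquad \omega=\frac{\sqrt{1+\rho}+\sqrt{1-\rho}}2<1 .$$

The capacity $C$ and the dispersion $v=q(1-q)L^2$ are the mean and variance of $\log(1+\rho Z_t)$.

We use the rewards of Anonymous (2026). A randomized policy $\pi$ chooses $A_k$ from $h_{k-1}=(A_1,Y_1,\ldots,A_{k-1},Y_{k-1})$. Write $H_k=(h_{k-1},A_k)$, and obtain $S_{jk}$ from $H_k$ by removing $Y_j$. With the exact full predictor $f$ and a masked predictor $m$,

$$R(\pi,m)=\mathbb E_\pi\sum_{j<k}\log\frac{f(Y_k\mid H_k)}{m(Y_k\mid S_{jk})}. \tag{1}$$

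The **interventional reward** $R(\pi)$ computes $m$ from the prior and the likelihoods of the retained answers. The **self-fitted reward** uses the conditional law $m_\pi$ of $Y_k$ given $S_{jk}$ under $\pi$. It equals

$$V(\pi)=\sum_jV_j,\qquad V_j=\sum_{k>j}I(Y_j;Y_k\mid S_{jk}).$$

The two rewards agree when queries ignore the answers. Acquired information is $U(\pi)=I(\theta;h_T)$. Reading fresh bits attains its maximum $CT$, so the **information loss** is $D(\pi)=CT-U(\pi)$.

All our proofs compare the episode with the law $Q$ under which the same policy receives fair coins as answers. For a set $J$ of deleted times, and with $p$ the prior, define

$$w_t^J(\vartheta)=p(\vartheta)\prod_{s\le t,\ s\notin J}\bigl(1+\rho Y_sA_s(\vartheta)\bigr),\qquad M_t^J=\sum_\vartheta w_t^J(\vartheta). \tag{2}$$

Let $P^J$ be the episode law in which only the answers in $J$ are replaced by coins. We omit the superscript when $J$ is empty, and unmarked expectations are under $P$. Then

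$$P^J(\vartheta,h_t)=Q(h_t)\,w_t^J(\vartheta),\qquad D(\pi)=\mathbb E\log M_T. \tag{3}$$

Thus information is lost exactly to the extent that the answers are predictable. By (3), $1/M_t$ and $M_t^J/M_t$ are $P$-martingales, and $M_t/M_t^J$ is a $P^J$-martingale. We often use Ville's inequality: a nonnegative martingale started at one ever reaches $x$ with probability at most $1/x$.

## 3 How feedback changes the loss

### 3.1 Fixed designs pay for a safety margin

**Proposition 1 (fixed designs).** Over predetermined query sequences,
$$\max R=CT-(1+o(1))\sqrt{vT\log T}.$$
Every maximizer has $D=(1+o(1))\sqrt{vT\log T}$.

Random parities of $k$ bits earn almost all available credit if those bits can be decoded. The evidence they supply fluctuates by $\sqrt{vT}$ nats, and a decoding failure forfeits credit of order $T$. The design therefore leaves a margin of $\sqrt{\log T}$ standard deviations. Appendix B.1 gives the construction, and Appendix C proves that every optimal design pays this margin.

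### 3.2 Interventional scoring removes the margin

**Proposition 2 (interventional feedback).** Over all adaptive policies, $\max R=CT-\Theta(1)$. Every maximizer has $D=O(1)$.

The bisection rule of Horstein (1963) orders the environments and asks whether $\theta$ lies above the posterior median. Each answer is almost a fair coin, so almost no information is lost. Later questions confirm earlier ones at a geometric rate, leaving only a constant amount of credit unpaid (Appendix B.2).

For large $T$, this policy has self-fitted reward exactly zero. The median moves in the direction of the last answer, so $A_{j+1}$ reveals $Y_j$.

## 4 What self-fitting costs

### 4.1 Confirmation is paid for at every scale

**Proposition 3 (self-fitted feedback).** Over all adaptive policies,
$$\max V=CT-(2+o(1))\log T .$$
Every maximizer has $D=(2+o(1))\log T$.

An asymptotically optimal policy uses only parities. With $n$ queries left, it selects slightly fewer fresh bits than it can decode. It asks random parities of those bits until one candidate is confirmed to error about $1/n$, and then starts again. Its actions ignore the current block's answers until nearly all their credit has been paid. Confirmation wastes about $\log n$ nats, and about $\sqrt n$ queries remain. The total loss is about
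$$\log T+\log T^{1/2}+\log T^{1/4}+\cdots=2\log T .$$
Appendix B.3 proves this bound.

The proposition also covers every fixed point of refitting. If $\pi$ maximizes $R(\cdot,m_\pi)$, proper scoring gives $V(\pi')\le R(\pi',m_\pi)\le V(\pi)$ for every $\pi'$. Such a policy therefore loses $(2+o(1))\log T$ nats.

### 4.2 Early reactions forfeit credit

A general policy need not work in blocks. It may react gradually, randomize its reactions, or react to different answers at different times. We first measure what any such reaction costs.

For $t\ge j$, let $F_{j,t}$ be $h_t$ without $Y_j$, and define

$$b^J_{j,t}(x)=\sum_{\vartheta:A_j(\vartheta)=x}w_t^{J\cup\{j\}}(\vartheta),\qquad g^J_{j,t}=\min_{x=\pm1}b^J_{j,t}(x),\qquad u_{j,t}=\mathbb E_Q[Y_j\mid F_{j,t}].$$

Here $g$ measures the remaining doubt about $X_j$, and $u$ measures what the actions have revealed about $Y_j$. For each $j$, append a fictitious action $A_{T+1}=Y_j$, so that $u_{j,T+1}=Y_j$. Put

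$$\Lambda_j^J=\mathbb E_Q\sum_{t=j}^T g^J_{j,t}\,(u_{j,t+1}-u_{j,t})^2. \tag{4}$$

**Proposition 4 (unpaid credit).** For every finite prior and every policy,
$$\Delta_j:=I(X_j;Y_j\mid H_j)-V_j=\sum_{t=j}^TI(X_j;A_{t+1}\mid F_{j,t})\ \ge\ \rho^2\Lambda_j. \tag{5}$$
In particular, $U-V=\sum_j\Delta_j\ge0$.

A reaction is thus charged in proportion to the doubt that remains when it occurs. Appendix A gives the proof.

### 4.3 No policy avoids the cost

**Proposition 5 (unavoidable loss).** Consider any sequence of finite priors and policies with $T\to\infty$ and $CT-V\le T^{o(1)}$. For every $\eta>0$,
$$P\Bigl(\max_{t\le T}M_t\ge T^{2-\eta}\Bigr)\to1 .$$
Consequently $D\ge(2-o(1))\log T$.

The proof deletes a small random set $J$ of answers. By (5), the actions say almost nothing about these answers while they are in doubt. Confirming many of them would then amount to predicting many fair coins, unless $M_t$ rises above the running maximum of $M_t^J$ by a factor $T^{1-o(1)}$. This jump costs $\log T$ nats.

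Replacing slightly fewer than $\sqrt T$ random answers by coins barely changes the episode law. We use this to show that the jump leaves about $\sqrt T$ queries unused, or else that the policy has already lost a compensating amount. The unused queries form a smaller instance of the same problem. A lower bound with constant $\alpha$ therefore improves to $1+\alpha/2$, and iteration gives 2. Appendix D contains the complete argument.

Proposition 3 follows. The construction gives $CT-V\le(2+o(1))\log T$ for every maximizer. Proposition 5 then applies, and Proposition 4 gives $D\le CT-V$.

## 5 Related work and conclusion

**Predictive rewards.** Elmoznino et al. (2026) extend the reward of Azar et al. (2019) and express it as information minus a residual. Anonymous (2026) optimizes it at finite budgets and writes $R-V$ as a sum of divergences. Identity (5) is the self-fitted counterpart of the residual formula. Viteri et al. (2026) study maximizers of other intrinsic rewards. For fixed designs, (1) is the dual total correlation of Han (1978). Reing et al. (2018) discuss its parity maximizers and connect related measures to codes, without observation noise. The fixed-design residual is closely related to extrinsic information in coding (Ashikhmin et al., 2004).

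**Search and feedback coding.** Our constructions use established components. Bisection is due to Horstein (1963), and geometric error bounds for it go back to Burnashev and Zigangirov (1974). When the objective is information alone, it has no advantage over a fixed design (Jedynak et al., 2012). Dispersion and random coding with a stopping threshold follow Polyanskiy et al. (2010, 2011). Yavas (2026) proves a sharp logarithmic converse, with a channel-dependent coefficient, for decoding one message at a variable time. Here there is no prescribed message, and the logarithm comes from self-fitting, as Proposition 2 shows. Private sequential learning hides the target from an observer of the queries (Tsitsiklis et al., 2018), whereas self-fitting rewards hiding individual answers temporarily. The factorization in Appendix A is the rectangle property of communication protocols (Bar-Yossef et al., 2004).

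With unrestricted questions, maximizing predictive credit sacrifices a vanishing fraction of the attainable information. The size of the sacrifice depends on whether the agent can use feedback and whether its scorer can read that use. Our results concern exact predictors and a fixed binary symmetric noise level, and we make no claim of computational efficiency.

## A UNPAID CREDIT

This appendix allows any finite prior. Fix $j$ and drop it from the subscripts of $F,b,g,u$.

### A.1 Proof of Proposition 4

The probability of $(\theta,h_t)$ is a product of three factors: the action probabilities, which do not involve $\theta$; the likelihood of $Y_j$ given $X_j$; and a factor that does not involve $Y_j$. Hence $Y_{t+1}$ is independent of $Y_j$ given $(X_j,F_t,A_{t+1})$. Also, $A_{t+1}$ is independent of $X_j$ given $(Y_j,F_t)$. Two applications of the chain rule give, for $j\le t<T$,

$$I(X_j;Y_j\mid F_t)=I(X_j;A_{t+1}\mid F_t)+I(Y_j;Y_{t+1}\mid S_{j,t+1})+I(X_j;Y_j\mid F_{t+1}). \tag{A.1}$$

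Since $F_j=H_j$ and $A_{T+1}=Y_j$, summing proves the equality in (5). The formula for $U-V$ follows from $U=\sum_jI(X_j;Y_j\mid H_j)$.

Under $Q$, the process $u_t$ is a martingale with $u_j=0$. Moreover, $u_{t+1}$ is a function of $(F_t,A_{t+1})$, because $Y_{t+1}$ is an independent coin. Put $n_x(u)=b_t(x)(1+\rho xu)$. By (3),

$$P(X_j=x,F_t)=Q(F_t)\,n_x(u_t),\qquad P(X_j=x,F_t,A_{t+1})=Q(F_t,A_{t+1})\,n_x(u_{t+1}).$$

Thus $I(X_j;A_{t+1}\mid F_t)=\mathbb E_Q[\phi(u_{t+1})-\phi(u_t)]$, where $\phi=\sum_xn_x\log\frac{n_x}{n_++n_-}$. Since $n_++n_-\le2\max_xb_t(x)$,

$$\phi''(u)=\frac{4\rho^2\,b_t(1)\,b_t(-1)}{(1-\rho^2u^2)(n_++n_-)}\ge2\rho^2g_t .$$

Expand $\phi$ at $u_t$. The linear term has mean zero, so the mutual information is at least $\rho^2\mathbb E_Q[g_t(u_{t+1}-u_t)^2]$. Summing over $t$ proves (5). ∎

### A.2 Three consequences

Given $(F_t,A_{t+1})$, each $b^J_{t+1}(x)$ has $Q$-mean $b^J_t(x)$, so $g^J_{t+1}$ has mean at most $g^J_t$. With $g^J_{T+1}=g^J_T$, it follows that
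$$\mathbb E_Q[g^J_{t+1}u_{t+1}^2\mid F_t]\le g^J_tu_t^2+g^J_t\,\mathbb E_Q[(u_{t+1}-u_t)^2\mid F_t].$$
Summing up to a stopping time $\nu\ge j$ of $(F_t)$, or up to $T+1$, gives

$$\mathbb E_Q[g^J_\nu u_\nu^2;\ \nu\le T]\le\Lambda_j^J,\qquad \mathbb E_Q\,g_T^J\le\Lambda_j^J. \tag{A.2}$$

Next let $p_j$ be the final posterior mass of $\{\vartheta:A_j(\vartheta)\ne X_j\}$, and put $N=\sum_jp_j$. If $z$ is the smaller posterior probability of the two values of $X_j$, then $\mathbb E[p_j\mid h_T]=2z(1-z)$ and $z\le2g_T/M_T$. Since $\mathbb E[g_T/M_T]=\mathbb E_Qg_T$,

$$\mathbb EN\le4\sum_j\Lambda_j\le4(U-V)/\rho^2. \tag{A.3}$$

Finally, let $\nu\in[j,T]$ be a stopping time of $(F_t)$ such that the probabilities of $A_{j+1},\ldots,A_\nu$ do not depend on $Y_j$. The action terms in (A.1) vanish before $\nu$, so $\Delta_j\le I(X_j;Y_j\mid F_\nu)$. Given $(X_j,F_\nu)$, the answer $Y_j$ still follows the channel law. Compare it with the channel law at any guess $\hat x$ computed from $F_\nu$. The two rows of the channel have relative entropy $\rho L\le L$, so

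$$\Delta_j\le L\,P(\hat x\ne X_j). \tag{A.4}$$

Both (5) and (A.4) also hold conditionally on $h_{j-1}$, by taking the posterior as the prior.

## B POLICIES THAT ATTAIN THE BOUNDS

We first record a property of independent uniformly random parities of $k$ bits. Compute the weights (2) on the $2^k$ values of those bits. For a wrong candidate $\vartheta$, the signs $Y_tA_t(\vartheta)$ are independent and fair, even given $\theta$ and the noise. Hence the total weight of wrong candidates, with or without a deletion, is a nonnegative martingale started below one. This remains true given $\theta$ and the noise.

### B.1 A fixed design

Fix $\eta>0$ and ask $T$ random parities of $k=\lfloor(CT-(1+\eta)\sqrt{vT\log T})/\log2\rfloor$ bits. Then $\log w_T(\theta)$ has mean $(1+\eta)\sqrt{vT\log T}+O(1)$ and variance $vT$. Bernstein's inequality gives
$$P(w_T(\theta)<T)\le T^{-(1+\eta)^2/2+o(1)}.$$
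Outside this event, $w_T^{\{j\}}(\theta)\ge T/2$. A wrong candidate reaches that weight with probability at most $2/T$. Apply (A.4) at $\nu=T$, guessing from the heaviest candidate. Summing over $j$ gives $U-V=o(\sqrt T)$.

Conditioning on the noise and using Jensen's inequality,
$$D\le\mathbb E\log(1+w_T(\theta))\le(1+\eta)\sqrt{vT\log T}+O(\sqrt T).$$
Here $V=R$ is the average reward of the realized designs. As $\eta$ is arbitrary, some fixed design has $CT-R\le(1+o(1))\sqrt{vT\log T}$.

### B.2 Proof of Proposition 2

We have $2f(Y_k\mid H_k)=M_k/M_{k-1}$. The interventional predictor has the same form with $M^{\{j\}}$ in place of $M$. The credit of observation $j$ therefore telescopes to
$$\log\frac{M_T}{M_T^{\{j\}}}-\log\frac{M_j}{M_{j-1}} .$$
The ratio $M_T^{\{j\}}/M_T$ is the posterior mean of $(1+\rho Y_jA_j(\vartheta))^{-1}$. By Jensen's inequality, the first logarithm has expectation at most $C$. The second has nonnegative expectation, and observation $T$ earns nothing. Thus $R\le U$ and $R\le C(T-1)$. The same representation gives $(1+\rho Z_j)M_T^{\{j\}}/M_T\le1+e^Lp_j$, so

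$$R\ge U-e^L\,\mathbb EN. \tag{B.1}$$

Order the $2^d$ environments. At each step, ask the threshold query whose posterior mean $\beta$ is closest to zero. Then $|\beta|$ is at most the largest posterior atom $\mu_t$, and $\mu_{t+1}\le\mu_t(1+\rho)/(1-\mu_t)$. Fix $r\in(1+\rho,2)$. For large $T$, induction gives $\mu_t\le2^{-T}r^t\le(r/2)^T$. Each step loses at most $\beta^2$ nats, so $D=o(1)$.

Let $z_t$ be the posterior mass of the lighter side of threshold $j$ at time $t\ge j$. This side lies within one side of the next threshold, since that threshold is at least as balanced. Up to the sign of $\beta$, its mass is multiplied by $(1\pm\rho)/(1\pm\rho\beta)$ with probability $(1\pm\rho\beta)/2$. Hence
$$\mathbb E[\sqrt{z_{t+1}}\mid h_t]\le(\omega+o(1))\sqrt{z_t}$$
uniformly. It follows that $\mathbb Ep_j\le2\mathbb Ez_T\le2(\omega+o(1))^{T-j}$, so $\mathbb EN=O(1)$. Now (B.1) gives $R\ge CT-O(1)$, and $R\le U$ bounds the loss of every maximizer. ∎

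### B.3 A self-fitted policy

Suppose $n$ queries remain. If $n$ is below a large constant, ask constant queries. Otherwise select $k=\lfloor(Cn-\sqrt n\log n)/\log2\rfloor$ fresh bits, and restart the clock and the weights. Ask random parities until the first time $\tau$ at which some candidate has weight at least $n$, or until $\tau=n$. Then repeat with budget $n-\tau$. Weights at most double in one step, so $\tau\ge k$ and the policy uses at most $T$ bits in total.

Let $\delta(n)=Cn-V$ for this policy. The first block loses information
$$\mathbb E\log M_\tau\le\log\mathbb EM_\tau\le\log(2n+1),$$
since the true candidate has weight at most $2n$ and the others have total mean at most one.

For an observation $j$ in the first block, let $\nu$ be the first $t\ge j$ with $\max_\vartheta w_t^{\{j\}}(\vartheta)\ge n/2$, or $n$ if there is none. Before $\nu$, the block continues for either value of $Y_j$, so (A.4) applies. Guess from the heaviest candidate. To bound the error, extend the random parities through time $n$. An error requires that $w_n(\theta)<n$, or that a wrong candidate reaches deleted weight $n/2$. These events have probability at most $1/n$ by Hoeffding's inequality and $2/n$ by Ville's inequality. The block's unpaid credit is therefore at most $3L$, and

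$$\delta(n)\le\log(2n+1)+3L+\mathbb E\,\delta(n-\tau). \tag{B.2}$$

Fix $\eta\in(0,1/2)$. For large $n$, the same two inequalities and a union bound over times give $P(\tau\le n-n^{1/2+\eta/2})\le2/n$. Hence $\mathbb E\log(n-\tau+1)\le(1/2+\eta)\log n$. Induction in (B.2) yields
$$\delta(n)\le\frac{1+\eta}{1/2-\eta}\log(n+1)+O_\eta(1).$$
Since $\eta$ is arbitrary, $\delta(T)\le(2+o(1))\log T$.

## C THE LOWER BOUND FOR FIXED DESIGNS

Take a reward-maximizing fixed design. By Appendix B.1 and (A.3), $\mathbb EN\le T^{1/2+o(1)}$. Let $W$ count the flipped answers, and put $\psi(i)=\mathbb E[\log M_T\mid W=i]$. Since $\mathbb E[1/M_T]=1$, Jensen's inequality gives

$$\psi(i)\ge\log P(W=i). \tag{C.1}$$

Flipping a uniformly chosen correct answer turns the law given $W=i$ into the law given $W=i+1$. Flipping the correct answer $j$ multiplies $M_T$ by $e^{-L}(1-p_j)+e^Lp_j$. Therefore

$$\psi(i)-\psi(i+1)\ge L-\frac{e^{2L}\,\mathbb E[N\mid W=i]}{T-i}. \tag{C.2}$$

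Fix $\eta\in(0,1)$ and consider the window $|i-qT|\le s$, where $s=(1-\eta)\sqrt{q(1-q)T\log T}$. For large $T$, Stirling's formula gives $P(W=i)\ge T^{-1+\eta/2}$ throughout the window. The error terms in (C.2) thus sum over the window to $O(T^{-\eta/2}\,\mathbb EN)=o(\sqrt T)$.

Sum (C.2) up to the right endpoint and apply (C.1) there. Inside the window, this gives $\psi(i)\ge L(qT+s-i)-o(\sqrt T)$. By (C.1), values outside it contribute at least $-\log(T+1)$ to $D=\mathbb E\psi(W)$. The window has probability tending to one, and $\mathbb E|W-qT|=O(\sqrt T)$. Hence
$$D\ge(1-\eta-o(1))\sqrt{vT\log T}.$$
Together with $D\le CT-R$ and Appendix B.1, this proves Proposition 1. ∎

## D THE LOWER BOUND UNDER SELF-FITTING

Write $n$ for the budget, and assume $Cn-V\le n^{o(1)}$. By (5), $\sum_j\Lambda_j\le n^{o(1)}$. A **random set of size $m$** contains each time independently with probability $m/n$. Under $P$, it is independent of the episode. Probabilities include the average over such sets, and "whp" means with probability tending to one.

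### D.1 Random deletions

**Lemma 1.** Fix $\gamma>0$, and let $J$ be a random set of size $m\in[n^\gamma,n^{1/2-\gamma}]$.

(a) The average of $P^J$ over $J$ is within $o(1)$ of $P$ in total variation.

(b) $\mathbb E_J\sum_{j\in J}\Lambda_j^J\le m\,n^{-1+o(1)}$.

(c) If $s=o(m)$, then $M^J_{n-s}\ge n^3$ whp under $P^J$.

*Proof.* (a) After averaging, the noise signs are independent with mean $\rho'=(1-m/n)\rho$. Their relative entropy from the original noise is $O(m^2/n)=o(1)$. The episode is a function of the noise, $\theta$ and the policy's randomness, so Pinsker's inequality gives the claim.

(b) Given $j\in J$, the average of $b^J_{j,t}(x)$ over $J$ is $b_{j,t}(x)$ with $\rho$ replaced by $\rho'$. The terms $\vartheta$ that at most double under this replacement contribute at most $2b_{j,t}(x)$.

By (3), the $Q$-expectation of all remaining terms is the probability that $t-1$ independent signs of mean $\rho'$ have likelihood ratio above 2 against mean $\rho$. The log ratio has summands of size $O(m/n)$ and total mean $O(m^2/n)$. Hoeffding's inequality bounds this probability by $e^{-\Omega(n^{2\gamma})}$.

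An average of minima is at most the minimum of the averages. Since $u$ does not depend on $J$ and $|u|\le1$,
$$\mathbb E_J[\Lambda_j^J\mid j\in J]\le2\Lambda_j+4n\,e^{-\Omega(n^{2\gamma})}.$$
Multiply by $m/n$ and sum over $j$.

(c) Under $P$, whp $M_n\ge1/n$, and whp $N\le\sqrt m$ by (A.3). These events depend only on $(\theta,h_n)$, so by (a) they also hold whp under $P^J$. The ratio $M_n^J/M_n$ is the posterior mean of $\prod_{j\in J}(1+\rho Y_jA_j(\vartheta))^{-1}$. Jensen's inequality gives
$$\log\frac{M_n^J}{M_n}\ge-\sum_{j\in J}\log(1+\rho Y_jX_j)-LN .$$
Under $P^J$, the signs $Y_jX_j$ for $j\in J$ are independent and fair. Thus whp $\log M_n^J\ge(-\tfrac12\log(1-\rho^2)-o(1))\,m$. Finally, $M^J_{n-s}\ge2^{-s}M_n^J$. ∎

### D.2 Confirmation requires a jump

**Lemma 2.** Fix $\gamma>0$. Let $J$ be a random set of size $m\ge n^\gamma$, and let $K\ge1$ satisfy $m^2K\le n^{1-\gamma}$. Define
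$$B_t=\max_{0\le s\le t}M_s^J,\qquad \tau=\min\{t\le n:\ M_t\ge KB_t\ \text{ or }\ B_t\ge n^3\},$$
with $\tau=\infty$ if there is no such time.

(a) Whp $\tau\le n$.

(b) Let $J'$ keep each element of $J$ independently with probability $n^{-\gamma}$. Let $t\le n$ be deterministic, and let the event $\mathcal E$ depend only on $J'$ and on $h_t$ without the answers in $J'$. Then
$$P(\mathcal E,\ \tau>t)\le e\,P^{J'}(\mathcal E)+o(1).$$

*Proof.* Put $\lambda=(\log n)^{-4}$ and $k=\lceil\log^2n\rceil$. An index $j\in J$ **settles** at the first time $t\ge j$ with $g^J_{j,t}\le\lambda B_t$. Its guess is a sign $x$ maximizing $b^J_{j,t}(x)$ at that time.

List the settled indices as $j_1,j_2,\ldots$, with times $\sigma_1\le\sigma_2\le\cdots$ and guesses $x_1,x_2,\ldots$. Break ties by a fixed rule, and set $\sigma_r=\infty$ if fewer than $r$ indices settle. All these quantities are determined by the **visible record**, which consists of the actions and the answers outside $J$.

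*Step 1: answers are nearly fair under $Q$ until they settle.* For each $j\in J$, let $\nu_j\ge j$ be a stopping time of the visible record that is either infinite or no later than the settling time of $j$. When $\nu_j$ is finite, let $\hat u_j$ be the $Q$-conditional mean of $Y_j$ given the visible record at $\nu_j$ and some other answers in $J$ up to that time. Which other answers are included may depend on the visible record. We claim that

$$\mathbb E\sum_{j\in J}|\hat u_j|\,\mathbf 1\{\nu_j<\tau\}\le n^{-\gamma/2+o(1)}. \tag{D.1}$$

The variable $\hat u_j$ is a conditional mean of $u_{j,\nu_j}$, so it vanishes if $\nu_j=j$. Otherwise $j$ was unsettled at time $\nu_j-1$. In one step, $g$ is multiplied by at least $1-\rho$ and $B$ at most doubles. Hence $g^J_{j,\nu_j}\ge c\lambda B_{\nu_j}$, where $c=(1-\rho)/2$.

When $\nu_j<\tau$, we also have $M_{\nu_j}\le KB_{\nu_j}$. Since $g^J$ is a function of the visible record, (3), conditional Jensen and (A.2) give, for fixed $J$,
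$$\mathbb E[\hat u_j^2;\ \nu_j<\tau]=\mathbb E_Q[M_{\nu_j}\hat u_j^2;\ \nu_j<\tau]\le\frac K{c\lambda}\,\mathbb E_Q[g^J_{j,\nu_j}u_{j,\nu_j}^2;\ \nu_j\le n]\le\frac{K\Lambda_j^J}{c\lambda}.$$
By Cauchy–Schwarz and Lemma 1(b), the left side of (D.1) is at most $(m^2Kn^{-1+o(1)})^{1/2}$. This proves the claim.

*Step 2: few indices settle before $\tau$.* We show that

$$P(\sigma_k<\tau)\to0. \tag{D.2}$$

Fix $J$ and $r\le k$. Reveal the visible record in time order until $\min(\sigma_r,n)$, inserting $Y_{j_s}$ at time $\sigma_s$ for each $s<r$. If $\sigma_r\le n$, finish by revealing the remaining answers in $J$ up to time $\sigma_r$, in index order.

In the chain rule for $Q$ in this order, an answer $j\in J$ contributes the factor $(1+Y_j\hat u_j)/2$. Here $\hat u_j$ is as in Step 1, with $\nu_j$ the time at which $Y_j$ is revealed. Define $\widetilde Q$ by replacing these factors with $1/2$. After $Q$-null pasts, let actions be arbitrary and answers fair. Under $\widetilde Q$, every answer is a fair coin when it is revealed.

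On the event $G_r=\{\sigma_r<\tau,\ \sum_j|\hat u_j|\le1\}$, we have $Q(h_{\sigma_r})\le e\,\widetilde Q(h_{\sigma_r})$. By (D.1) and Markov's inequality, the events $\{\sigma_r<\tau\}\setminus G_r$ for $r\le k$ have total probability $o(1)$. Put
$$\Gamma=\prod_{s<r,\ \sigma_s\le n}(1+\rho Y_{j_s}x_s).$$

First consider the part of $G_r$ where guess $r$ is the first wrong guess. By (3), its probability is the $Q$-expectation on $G_r$ of the total weight $w_{\sigma_r}(\vartheta)$ of environments that agree with the earlier guesses and contradict guess $r$. Each such weight is $\Gamma w^J_{\sigma_r}(\vartheta)$ times the factors of the answers revealed last.

Pass to $\widetilde Q$ and enlarge $G_r$ to $\{\sigma_r\le n,\ B_{\sigma_r}<n^3\}$. The last factors now integrate to one. The weights $w^J_{\sigma_r}$ of environments contradicting guess $r$ sum to at most $\lambda B_{\sigma_r}$. The probability is therefore at most
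$$e\lambda\,\mathbb E_{\widetilde Q}\bigl[\Gamma\min(B_{\min(\sigma_r,n)},n^3)\bigr]\le e\lambda(1+3\log n).$$
For the last inequality, $\Gamma\widetilde Q$ is a probability law under which the answers outside $J$ remain fair. Thus $M^J$ is a martingale under it, and we integrate Ville's inequality. Summed over $r\le k$, these bounds are $O(1/\log n)$.

It remains to bound the part of $G_k$ where the first $k-1$ guesses are right. Let $\bar w$ be the total weight at time $\sigma_k$ of the environments that agree with them. On $G_k$, we have $\bar w\le M_{\sigma_k}\le Kn^3\le n^4$, so $\bar w\le n^2\sqrt{\bar w}$. Pass to $\widetilde Q$ and enlarge the event as before. Averaging over the answers revealed last turns $\bar w$ into at most $\Gamma M^J_{\sigma_k}\le\Gamma n^3$. By Jensen's inequality, the probability is at most
$$e\,n^{7/2}\,\mathbb E_{\widetilde Q}[\sqrt\Gamma;\ \sigma_k\le n]\le e\,n^{7/2}\omega^{k-1}\to0,$$
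because each factor of $\sqrt\Gamma$ has conditional mean $\omega$. This proves (D.2).

*Step 3: proof of (a).* If $\tau=\infty$ and $j\in J$ never settles, then $g^J_{j,n}/M_n\ge\lambda/K$. By (3) and (A.2), this ratio has mean at most $\Lambda_j^J$. Lemma 1(b) bounds the probability that such a $j$ exists by $Kmn^{-1+o(1)}=o(1)$. Also $|J|\ge k$ whp. Outside these exceptions, $\tau=\infty$ implies $\sigma_k<\tau$. Apply (D.2).

*Step 4: proof of (b).* Given $J$, the set $J'$ is independent of the episode, so whp it avoids $j_1,\ldots,j_k$. By (D.2), outside an event of probability $o(1)$, the condition $\tau>t$ implies that no index in $J'$ has settled by time $t$.

Factor $Q(h_t)$ with the answers in $J'$ revealed last. Apply Step 1 for each value of $J'$, with $\nu_j=t$ for the unsettled $j\in J'$ with $j\le t$, and $\nu_j=\infty$ otherwise. Outside a further event of probability $o(1)$, the condition $\tau>t$ then implies
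$$Q(h_t)\le e\,Q(h_t\setminus Y_{J'})\,2^{-|J'\cap[1,t]|}.$$
Multiply by $M_t\mathbf 1_{\mathcal E}$ and sum over histories. The uniform average of $M_t$ over the answers in $J'$ is $M_t^{J'}$, so the right side sums to at most $e\,P^{J'}(\mathcal E)$. ∎

### D.3 Loss must begin before the deadline

Fix $\eta\in(0,1/6)$. For fixed $a\in[0,1-6\eta]$, put $t(a)=n-\lfloor n^{(1-a)/2-3\eta}\rfloor$.

**Lemma 3.** Whp $\max_{t\le t(a)}M_t\ge n^{a+\eta}$.

*Proof.* Apply Lemma 2 with $K=n^{a+\eta}$, $m=n^{(1-a)/2-\eta}$ and $\gamma=\eta$. By Ville's inequality, whp $M_t^J$ and $M_t^{J'}$ are below $nM_t$ at all times. If in addition $M_t<K$ through time $t(a)$, then $\tau>t(a)$, since $1\le B_t<n^2$ at those times. The event $\mathcal E=\{M^{J'}_{t(a)}<n^3\}$ then holds as well.

The set $J'$ is a random set of size $n^{(1-a)/2-2\eta}$, which exceeds $n-t(a)$ by a factor of at least $n^\eta$. Lemma 1(c) gives $P^{J'}(\mathcal E)\to0$, and Lemma 2(b) completes the proof. ∎

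### D.4 Proof of Proposition 5

Call $\alpha$ **valid** if, for every sequence of instances with $n\to\infty$ and $Cn-V\le n^{o(1)}$, and for every $\eta>0$, whp $\max_tM_t\ge n^{\alpha-\eta}$. Zero is valid. We show that if $\alpha\in[0,2]$ is valid, then so is $1+\alpha/2$. Iterating proves that 2 is valid.

Fix $\eta\in(0,1/6)$, and put $r_*=\lceil2/\eta\rceil$ and $\gamma=\eta/(2r_*+3)$. Draw nested random sets $J_1\subset\cdots\subset J_{r_*+1}$, where $J_r$ has size $n^{r\gamma}$ and is obtained by thinning $J_{r+1}$. Lemma 2 applies to each set with $K=n^{1-\eta}$. Denote the resulting running maxima and stopping times by $B^r$ and $\tau_r$. Whp every $\tau_r$ is finite.

*Timing.* Let $r\le r_*$, and let $a\in[0,1-6\eta]$ be a multiple of $\eta$. Under $P^{J_r}$, whp $M_t<n^\eta M_t^{J_r}$ at all times. Lemmas 3 and 1(a) therefore give $P^{J_r}(B^r_{t(a)}\le n^a)\to0$. Apply Lemma 2(b) to $J_r\subset J_{r+1}$. Whp, for all these finitely many pairs $(r,a)$,

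$$B^r_{t(a)}\le n^a\quad\Longrightarrow\quad\tau_{r+1}\le t(a). \tag{D.3}$$

*Continuation.* Given $h_{\tau_r}$, the rest of the episode is an instance with budget $n-\tau_r$, the current posterior as its prior, and likelihood ratio $M_{\tau_r+t}/M_{\tau_r}$. Each $S_{jk}$ contains $h_{j-1}$, so $V_j$ is the mean of a conditional credit $V_j(h_{j-1})$. By (5), this credit is at most $C$.

The continuation's reward deficit is the conditional mean of $\sum_{j>\tau_r}(C-V_j(h_{j-1}))$. It is nonnegative and has mean at most $Cn-V$. By Markov's inequality, whp it is at most $(Cn-V+1)\log n=n^{o(1)}$. When also $n-\tau_r+1>n^\eta$, validity of $\alpha$ applies. It applies uniformly over such histories, since we may select the worst one for each $n$. Thus whp, for every $r$,

$$\max_tM_t\ge M_{\tau_r}\,(n-\tau_r+1)^\alpha\,n^{-2\eta}. \tag{D.4}$$

If $n-\tau_r+1\le n^\eta$, this inequality holds trivially.

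*Combining the bounds.* If $\max_tM_t\ge n^2$, there is nothing to prove. Otherwise, outside an event of probability $o(1)$, Ville's inequality gives $B_n^r<n^3$ for every $r$. Each $\tau_r$ is then triggered by $M_t\ge KB_t^r$. Writing $M_{\tau_r}=n^{\xi_r}$, we have
$$1-\eta\le\xi_r<2,\qquad B^r_{\tau_r}\le n^{\xi_r-1+\eta}.$$
Since $r_*\eta\ge2$, some $r\le r_*$ has $\xi_{r+1}\ge\xi_r-\eta$. Put $\sigma=\min(\tau_r,\tau_{r+1})$, so that $M_\sigma\ge n^{\xi_r-\eta}$.

Round $\xi_r-1+\eta$ up to a multiple $a$ of $\eta$, so that $B^r_\sigma\le n^a$. If $a\le1-6\eta$, then $\sigma>t(a)$ would contradict (D.3). Hence
$$n-\sigma+1\ge n^{(1-a)/2-3\eta}\ge n^{1-\xi_r/2-4\eta}.$$
For larger $a$, both exponents are negative and the same bound holds. Applying (D.4) at $\sigma$ gives

$$\frac{\log\max_tM_t}{\log n}\ge\xi_r-3\eta+\alpha\Bigl(1-\frac{\xi_r}2-4\eta\Bigr)\ge1+\frac\alpha2-12\eta,$$

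where we used $\xi_r\ge1-\eta$ and $\alpha\le2$. Since $\eta$ is arbitrary, $1+\alpha/2$ is valid.

Finally, let $\zeta$ be the first time at which $M_t\ge n^{2-\eta}$, or $n$ if there is none. The process $\log M_t$ is a $P$-submartingale, and the negative part of $\log M_\zeta$ has mean at most $\mathbb E[1/M_\zeta]=1$. Therefore
$$D\ge\mathbb E\log M_\zeta\ge(1-o(1))(2-\eta)\log n-1 .$$
Letting $\eta\to0$ completes the proof. ∎
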